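# The Comparison Method for Random Vectors and the Cost of a Fractional Maximum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given independent deviates from an unknown distribution function $F$ on $\mathbb R^d$, we ask for one exact deviate with distribution function $H(F)$. The continuous functions $H$ for which one algorithm does this for every $F$ are determined. They include $u^\alpha$ for every noninteger $\alpha>d-1$. For these powers, the least worst-case probability of needing more than $n$ deviates has exact order $n^{-(\alpha-\lfloor d/2\rfloor)}$. A planar form of von Neumann's algorithm is also given, and its worst-case expected cost is shown to be the least possible.

## 1. Introduction

Von Neumann's exponential generator [13], like its extension by Forsythe [4], rests on comparisons. Monahan [10] observed that the deviates being compared may come from any distribution function (df) $F$ on the line. The output then has df $H(F)$ for a power series $H$, and neither the algorithm nor its cost depends on $F$. This paper asks what becomes of the method when the deviates are vectors. The test case is $F^\alpha$, which for integer $\alpha$ is the df of the coordinatewise maximum of $\alpha$ deviates. Can one take the maximum of two and a half random vectors, and how many must be drawn to do it?

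Morillas [11] and Ressel [15] determined when $H(F)$ is a df for every $F$ on $\mathbb R^d$; see [6] for a recent account. For smooth $H$ the first $d$ derivatives must be nonnegative, so a noninteger power requires $\alpha>d-1$. The sampling methods known to me assume more. If $H$ is a probability generating function, one takes the maximum of a random number of deviates. If $F$ is a product or is max-stable, one can use the representations of Archimedean and Archimax copulas [8], [2]. If $F$ has a known finite support, the problem belongs to the theory of Bernoulli factories [7], [14]. None of these covers $F^{5/2}$ for arbitrary $F$.

Throughout, $H$ is continuous on $[0,1]$, with $H(0)=0$ and $H(1)=1$. Inequalities and maxima of vectors are coordinatewise. A *generator for $H$ in dimension $d$* reads iid deviates $Y_1,Y_2,\dots$ with df $F$, stops almost surely after $N$ of them, and delivers $X$ with df $H(F)$. It must do so for every $F$ on $\mathbb R^d$ without being told $F$. It may use auxiliary random numbers, real constants and any measurable operations; only the $Y$'s are counted. The algorithms constructed below do nothing to the $Y$'s except compare and copy coordinates.

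Section 2 gives a multivariate substitute for order statistics and determines which $H$ have generators. Section 3 gives a rejection method for $u^\alpha$, with $\alpha>d-1$ not an integer, and for a class of power series multiples of it. The method has $\Pr(N>n)=O(n^{-(\alpha-\lfloor d/2\rfloor)})$, and Section 4 shows that no generator has a better worst-case order. Thus the expected cost of these powers can always be kept bounded when $d\ge3$, although it cannot for $F^{3/2}$ in the plane. Section 5 contains examples.

## 2. Order Statistics in $d$ Dimensions

Fix integers $n\ge d$ and $0\le i\le n-d$. The following algorithm cuts the sample down one coordinate at a time, as in Wald's construction of tolerance regions [16], and delivers the maximum of the cutting points.

**Algorithm W.**

1. Generate $Y_1,\dots,Y_n$, and let $S$ be the list of them.
2. Choose uniformly a sequence of integers $n\ge\nu_1>\dots>\nu_d=i+1$.
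3. For $t=1,\dots,d$: sort $S$ by coordinate $t$, breaking ties by index; let $Z_t$ be the member in position $\nu_t$; replace $S$ by the members that precede $Z_t$.
4. Deliver $X\leftarrow\max(Z_1,\dots,Z_d)$.

Let $\psi_1(m)$ be $1$ for $m>i$ and $0$ otherwise, and let $\psi_{t+1}(m)=\sum_{0\le m'<m}\psi_t(m')$. Fix $x\in\mathbb R^d$. Suppose that at the start of stage $t$ all members of $S$ are at most $x$ in the first $t-1$ coordinates, and that $m$ of them are at most $x$ in all coordinates. We claim that exactly $\psi_{d-t+1}(m)$ choices of $\nu_t,\dots,\nu_d$ give $Z_t,\dots,Z_d\le x$.

For $t=d$, those $m$ members come first in the sorted list, so the count is $\psi_1(m)$. For $t<d$, the point $Z_t$ must be one of the $m$. If $m'$ of them precede it, the new list satisfies the hypothesis at stage $t+1$ with $m'$ in place of $m$. Summing over $m'<m$ proves the claim.

At stage 1 the number $m$ is binomial with parameters $n$ and $F(x)$. Hence $X$ has df $H_{n,i}(F)$, where

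$$H_{n,i}(u)=\sum_{m=0}^n\binom nm u^m(1-u)^{n-m}\,\frac{\psi_d(m)}{\psi_d(n)} .$$

Since $\psi_d(m)=0$ for $m<i+d$, this polynomial is divisible by $u^d$. The $d$th difference of $\psi_d$ is $1$ at $m=i$ and $0$ elsewhere, so $H_{n,i}^{(d)}$ is a multiple of $u^i(1-u)^{n-d-i}$. Taylor's formula and $H_{n,i}(1)=1$ fix the constant:

$$\frac{(1-u)^{d-1}}{(d-1)!}\,H_{n,i}^{(d)}(u)=n\binom{n-1}{i}u^i(1-u)^{n-1-i}. \tag{1}$$

The right side is the Beta$(i+1,n-i)$ density.

Call $g(u)=\sum_{i,j\ge0}c_{ij}u^i(1-u)^j$ a *positive series* if all $c_{ij}\ge0$. Suppose that

$$H(u)=\sum_{k=1}^{d-1}a_ku^k+\int_0^u\frac{(u-v)^{d-1}}{(d-1)!}\,g(v)\,dv, \tag{2}$$

where $a_k\ge0$ and $g$ is a positive series. Integrating term by term, with $n=i+j+d$, gives

$$H(u)=\sum_{k=1}^{d-1}a_ku^k+\sum_{n,i}w_{n,i}H_{n,i}(u). \tag{3}$$

The coefficients are nonnegative and sum to $H(1)=1$. So we may deliver the maximum of $k$ deviates with probability $a_k$, and run Algorithm W with parameters $n,i$ with probability $w_{n,i}$. For $d=1$ this is just a mixture of order statistics. No other functions can be reached, even with arithmetic on the deviates.

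**Theorem 1.** *$H$ has a generator in dimension $d$ if and only if it has the form (2), with $a_k\ge0$ and $g$ a positive series.*

*Proof.* Only necessity remains. First, each coordinate of $X$ must be copied from the same coordinate of some deviate read. Indeed, any finite input $y_1,\dots,y_n$ has positive probability under its own empirical df $F$, and the marginals of $H(F)$ are then concentrated on the coordinates of those points.

Let $p,q>0$ with $p+q<1$. Let $F$ put mass $p$ at the origin, mass $q/d$ uniformly on the segment from the origin to each unit vector, and the remaining mass at $(2,\dots,2)$. On the cube $(0,1)^d$ we have $F(x)=p+q\bar x$, where $\bar x$ is the mean of the coordinates.

Condition on which of these $d+2$ components supplies each of the first $n$ deviates. If $N=n$ and $X$ is in the cube, the coordinates of $X$ are uniform variables taken from $d$ different deviates, one on each segment. The conditional law of $X$ on this event is therefore at most $n^d$ times Lebesgue measure, and it does not depend on $p$ or $q$. Summing, $X$ has on the cube the density

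$$\sum_{i,j\ge0,\ k\ge d}D_{ijk}(x)\,p^i(1-p-q)^jq^k,\qquad D_{ijk}\ge0. \tag{4}$$

In the sense of distributions this density equals

$$\partial_1\cdots\partial_d\,H(p+q\bar x)=(q/d)^dH^{(d)}(p+q\bar x).$$

Hence $H^{(d)}$ is a locally integrable function $g$ on every interval $(p,p+q)$, and so on $(0,1)$.

By Fubini's theorem, fix $x$ so that $(q/d)^dg(p+q\bar x)$ equals (4) for almost all $(p,q)$. Substitute $q=su(1-u)$ and $p=u-q\bar x$. This is a diffeomorphism from $0<u,s<1$ onto an open set of admissible $(p,q)$, so we can fix $s$ for which the identity holds for almost all $u$. Now

$$p=u\,[\,u+(1-s\bar x)(1-u)\,],\qquad 1-p-q=(1-u)\,[\,(1-u)+(1-s+s\bar x)u\,].$$

These and $q$ are polynomials in $u$ and $1-u$ with nonnegative coefficients. Dividing by $(q/d)^d$ shows that $g$ agrees almost everywhere with a positive series.

Padding with constant coordinates gives generators in all lower dimensions, so $H',\dots,H^{(d)}$ are all nonnegative on $(0,1)$. For $k<d$, the function $H^{(k)}$ is therefore nondecreasing and has a finite nonnegative limit at $0$. Taylor's formula gives (2). ∎

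By the theorem of Keane and O'Brien [7], a continuous $g$ on $[0,1]$ is a positive series on $(0,1)$ if $g(u)\ge c\,u^m(1-u)^m$ for some $c>0$ and $m$. On the other hand, $H(u)=\max(2u-1,0)^d$ transforms every df on $\mathbb R^d$ into a df, but it has no generator.

We shall need one further observation. If a generator always reads exactly $n$ deviates, then $H$ is a polynomial, as a two-point $F$ shows, and (4) contains only terms with $i+j+k=n$. Integrate (4) over the cube, divide by $q^d$, and let $q\to0$. It follows that

$$H^{(d)}\text{ is a nonnegative combination of the }u^i(1-u)^j\text{ with }i+j=n-d. \tag{5}$$

## 3. A Rejection Method for Fractional Powers

Ties can be removed much as in [10]. Attach an independent uniform number $\xi_t$ to coordinate $t$ of each deviate $y$, and compare lexicographically. If $F_t$ are the marginal df's, this amounts to comparing the variables

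$$U_t=F_t(y_t-)+\xi_t\,[F_t(y_t)-F_t(y_t-)].$$

Each $U_t$ is uniform, and almost surely $y_t\le x_t$ if and only if $U_t\le F_t(x_t)$. So an algorithm that uses only comparisons and delivers a maximum of deviates is correct for all $F$ once it is correct for $F$ with continuous marginals. We assume such marginals in this section.

Call a member of a finite set of vectors a *leader* if it is the largest in some coordinate. There are at most $d$ leaders. Let $M_k=\max(Y_1,\dots,Y_k)$, and let $E_k$ be the event that all $k$ members of $\{Y_1,\dots,Y_k\}$ are leaders of that set. The leaders of $\{Y_1,\dots,Y_n\}$ are exactly $Y_1,\dots,Y_k$ if and only if $E_k$ occurs and the other $n-k$ deviates are at most $M_k$. Hence

$$\Pr(M_n\in A)=\sum_{k=1}^d\binom nk E\big[F(M_k)^{n-k};\,E_k,\ M_k\in A\big],$$

where terms with $k>n$ are zero. This way of counting is familiar in geometric sampling [3], [5].

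Write $\mu_H$ for the measure with df $H(F)$. By linearity, for polynomials $H$,

$$\mu_H(A)=\sum_{k=1}^d\frac1{k!}\,E\big[H^{(k)}(F(M_k));\,E_k,\ M_k\in A\big]. \tag{6}$$

The first $d$ derivatives of each term of (3) are nonnegative. By monotone convergence, (6) therefore holds for every $H$ of the form (3), with derivatives taken term by term.

Say that $H$ *has order $\alpha$* if $\alpha>d-1$ is not an integer, $H^{(d)}>0$ on $(0,1]$, and $H(u)=u^\alpha h(u)$, where $h$ is a power series with radius of convergence greater than 1 and $h(0)>0$. The main example is $u^\alpha$ itself. For such $H$ put

$$\ell=\lceil\alpha\rceil,\qquad \gamma=\ell-\alpha,\qquad r=\lfloor d/2\rfloor,\qquad \theta=\alpha-r>0 .$$

For $0\le k\le d$ we have $H^{(k)}(u)=u^{\alpha-k}h_k(u)$, where $h_k$ again has radius of convergence greater than 1. Each $h_k$ is positive on $[0,1]$. At $0$ this holds because $\alpha>d-1$, and elsewhere it follows by integrating $H^{(d)}$. The algorithm has three ingredients.

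The first is an acceptance test. For $1\le k\le d$ and a large constant $B$, let

$$\rho_k(u)=\frac{h_k(u)}{B\,k!\binom\ell k}.$$

An event of probability $\rho_k(u)$ can be produced from a coin of unknown bias $u$. Write $h_k=\sum b_mu^m$, and take $m_0$ so large that the polynomial $R$ in

$$h_k(u)=R(u)+\sum_{m>m_0}\big(|b_m|+b_mu^m\big)$$

is positive on $[0,1]$. By Bernstein's theorem on positive polynomials, $R$ is a nonnegative combination of the $u^i(1-u)^{m_1-i}$ for some $m_1$. It is thus a multiple of the probability of a randomized event decided by $m_1$ tosses. The $m$th term of the sum is $2|b_m|$ times the probability $(1\pm u^m)/2$ of such an event decided by $m$ tosses. Select one of these events with the weight it has in $\rho_k$, and reject outright with the remaining probability.

The number of tosses has a geometrically decreasing tail, uniformly in $u$. The same decomposition shows that $h_k$ is a positive series. For $H(u)=u^\alpha$ no tosses are needed: take $B=1$ and $\rho_k=\binom\alpha k/\binom\ell k$.

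The second ingredient is the binomial series, which is also the usual device for fractional powers of a coin [9]:

$$u^{-\gamma}=\sum_{j\ge0}\beta_j(1-u)^j,\qquad \beta_j=\frac{\gamma(\gamma+1)\cdots(\gamma+j-1)}{j!}=O(j^{\gamma-1}).$$

It gives

$$\frac{H^{(k)}(u)}{k!}=B\binom\ell k\rho_k(u)\sum_{j\ge0}\beta_j\,u^{\ell-k}(1-u)^j\qquad(0\le u\le1). \tag{7}$$

Both sides are infinite at $u=0$ if $k=\ell$. In particular $H^{(d)}$ is a positive series, so $H$ has the form (3), and (6) holds with the derivatives (7).

The third ingredient is geometric. Call $S$ a *corner set* of a sample if $S$ has $\ell$ members and no other point of the sample is at most $\max S$. Let $L_n$ be the greatest number of corner sets that $n$ points without ties can have. Then

$$L_n=O(n^{r}). \tag{8}$$

For $d=1$ this is clear. For $d\ge2$, use the exponential embedding of [1]: replace each coordinate of each point by $(d+1)^\nu$, where $\nu$ is its rank in that coordinate. If $m$ is the new maximum of a corner set $S$, then $\sum_t z_t/m_t$ is at most $d$ for $z\in S$ and at least $d+1$ for every other point. So a hyperplane separates $S$ strictly from the rest, and it still does after a small perturbation into general position. Clarkson and Shor [3] proved that, for fixed $d$ and $\ell$, a set of $n$ points in $\mathbb R^d$ has $O(n^{\lfloor d/2\rfloor})$ subsets of size at most $\ell$ that can be cut off by a half-space. This gives (8).

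Now define probabilities

$$\pi_n=\frac{\beta_{n-\ell}\,L_n}{\Lambda\binom n\ell}\qquad(n\ge\ell),$$

where $\Lambda$ makes their sum 1. By (8), $\Lambda$ is finite and $\pi_n=O(n^{\gamma-1+r-\ell})=O(n^{-1-\theta})$.

**Algorithm P.**

1. Choose $n$ with probability $\pi_n$, and generate $Y_1,\dots,Y_n$.
2. Choose $J$ uniformly from $1,\dots,L_n$. If there are fewer than $J$ corner sets, go to 1.
3. Let $M$ be the maximum of the $J$th corner set, and let $k$ be its number of leaders.
4. With probability $\rho_k(F(M))$ deliver $X\leftarrow M$; otherwise go to 1.

In step 4, a coin of bias $F(M)$ is tossed by generating a new $Y$ and testing whether $Y\le M$.

By symmetry among the $\binom n\ell$ subsets, one trial delivers a point of $A$ with probability

$$\frac1\Lambda\sum_{n\ge\ell}\beta_{n-\ell}\,E\big[\rho_K(F(M_\ell))\,(1-F(M_\ell))^{n-\ell};\,M_\ell\in A\big],$$

where $K$ is the number of leaders of $\{Y_1,\dots,Y_\ell\}$. Splitting according to the set of leaders turns this into

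$$\frac1\Lambda\sum_{k=1}^d\binom\ell k\sum_{j\ge0}\beta_j\,E\big[\rho_k(F(M_k))\,F(M_k)^{\ell-k}(1-F(M_k))^j;\,E_k,\ M_k\in A\big].$$

By (6) and (7) this equals $\mu_H(A)/(B\Lambda)$. Hence a trial is accepted with probability $p_A=1/(B\Lambda)$, whatever $F$ may be, and $X$ has df $H(F)$.

A trial uses more than $s$ deviates with probability at most $C_0s^{-\theta}$, where $C_0$ does not depend on $F$. If $N>n$, then for some $t$ the $t$th trial takes place and uses more than $n/(2t^2)$ deviates. Therefore

$$\Pr(N>n)\le\sum_{t\ge1}(1-p_A)^{t-1}C_0\,(2t^2/n)^\theta .$$

We have proved the following.

**Theorem 2.** *Let $H$ have order $\alpha$ in dimension $d$, and let $\theta=\alpha-\lfloor d/2\rfloor$. Then Algorithm P is a generator for $H$, and $\Pr(N>n)\le Cn^{-\theta}$ for all $n\ge1$ and all $F$, with $C$ independent of $n$ and $F$. In particular, $EN$ is bounded over all $F$ when $\theta>1$, which is always the case for $d\ge3$.*

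## 4. Lower Bounds

As in the theory of Bernoulli factories [12], the runs that stop by time $n$ will produce a polynomial lying below the target probability. Such a polynomial cannot follow a fractional power near zero.

To see this, let $\sigma>-1$ be a noninteger, and suppose that

$$Q(u)=\sum_{i=0}^nq_iu^i(1-u)^{n-i}\le C_1u^\sigma\quad(0<u<1),\qquad q_i\ge0 .$$

Letting $u\to0$ shows that $q_i=0$ for $i<\lceil\sigma\rceil$. For $u\le v=1/(n+1)$, a termwise comparison then gives

$$Q(u)\le(u/v)^{\lceil\sigma\rceil}(1-v)^{-n}Q(v)\le e\,C_1\,\big((n+1)u\big)^{\lceil\sigma\rceil-\sigma}\,u^\sigma. \tag{9}$$

Next we construct the hard distributions. For $d\ge2$, a deviate from $F_\varepsilon$ is the origin with probability $\varepsilon$. Otherwise, choose $s$ uniformly from $1,\dots,r$ and $V$ uniformly from $(0,1)$, set coordinates $2s-1$ and $2s$ to $V$ and $1-V$, and set the others to zero. Let

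$$A=\{x:\ x_{2s-1}+x_{2s}=1\text{ for }s=1,\dots,r\}.$$

Apart from a null event, $M_n\in A$ if and only if exactly one deviate falls on each of the $r$ segments and the rest fall at the origin. This has probability $n(n-1)\cdots(n-r+1)\,((1-\varepsilon)/r)^r\varepsilon^{n-r}$. By linearity and (3), every $H$ that has a generator satisfies

$$\mu_H(A)=\Big(\frac{1-\varepsilon}{r}\Big)^{r}H^{(r)}(\varepsilon)\qquad\text{under }F_\varepsilon,\quad 0\le\varepsilon<1 . \tag{10}$$

For $d=1$, put mass $\varepsilon$ at $0$ and mass $1-\varepsilon$ at $1$, and let $A=\{0\}$. Then (10) holds with the first factor read as 1.

A sample from $F_\varepsilon$ can be made from a sample from $F_0$ by moving each deviate to the origin independently with probability $\varepsilon$. The two runs of a generator agree unless a deviate read in the $F_0$ run was moved. This has probability at most $\varepsilon EN$, with the expectation taken under $F_0$. So if $H^{(r)}(0)=0$, then (10) gives

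$$EN\ \ge\ \limsup_{\varepsilon\to0}\ \Big(\frac{1-\varepsilon}{r}\Big)^{r}\,\frac{H^{(r)}(\varepsilon)}{\varepsilon}\qquad\text{under }F_0 . \tag{11}$$

Call a generator a *fixed-size mixture* if it begins by choosing $n$ at random and then runs a generator, for some function $H_n$, that reads exactly $n$ deviates. The generators of Section 2 are of this kind.

**Theorem 3.** *Let $H$ have order $\alpha$ in dimension $d$, and let $\theta=\alpha-\lfloor d/2\rfloor$. There is $c>0$, depending only on $H$ and $d$, such that:*

*(a) Every generator has $\sup_F\Pr(N>n)\ge c\,n^{-\theta}$ for all $n\ge1$.*

*(b) If $\theta<1$, every generator has $EN=\infty$ under $F_0$.*

*(c) Every fixed-size mixture has $\Pr(N>n)\ge c\,n^{-(\alpha-d+1)}$ for all $n\ge1$.*

*Proof.* Since $H^{(r)}(\varepsilon)=\varepsilon^\theta h_r(\varepsilon)$, the probability (10) is at most $C_1\varepsilon^\theta$ on $(0,1)$ and at least $c_1\varepsilon^\theta$ on $(0,\tfrac12]$, for some $c_1>0$. Let $Q(\varepsilon)=\Pr(X\in A,\,N\le n)$ under $F_\varepsilon$. Conditioning on which of the first $n$ deviates are at the origin shows that (9) applies to $Q$ with $\sigma=\theta$.

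Choose $0<\lambda\le\frac12$ with $eC_1\lambda^\gamma\le c_1/2$, and put $\varepsilon=\lambda/(n+1)$. Then

$$\Pr(N>n)\ge\mu_H(A)-Q(\varepsilon)\ge\tfrac12c_1\varepsilon^\theta .$$

This proves (a). Part (b) follows from (11).

For (c), write $H=\sum_m w_mH_m$, where $w_m=\Pr(N=m)$. Each $H_m$ with $w_m>0$ has the form (2), and its coefficients $a_k$ vanish because $H(u)=o(u^{d-1})$. Thus $H^{(d)}=\sum w_mH_m^{(d)}$ almost everywhere. With $Q=\sum_{m\le n}w_mH_m^{(d)}$ we get

$$\Pr(N>n)=\int_0^1\frac{(1-u)^{d-1}}{(d-1)!}\,\big(H^{(d)}(u)-Q(u)\big)\,du .$$

By (5), after raising the degree to $n$, inequality (9) applies to $Q$ with $\sigma=\alpha-d$. Hence $Q\le H^{(d)}/2$ on $(0,\lambda/(n+1))$ for a sufficiently small fixed $\lambda>0$. Integration over this interval gives (c). ∎

For $d\ge3$ we have $\alpha-d+1<\theta$, so fixed-size mixtures have the wrong exponent. When also $\alpha<d$, they all have infinite expected cost, while Algorithm P has bounded expected cost.

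In the plane the situation is different. Take any $H$, and any generator for it that decides by comparisons and auxiliary random numbers alone and delivers a maximum of deviates. Under $F_0$ the deviates are $(V_j,1-V_j)$. The output is $(V_{(b)},1-V_{(a)})$ for two order statistics with $a\le b$, and $F_0(X)=V_{(b)}-V_{(a)}$.

Ranks are independent of order statistics. So, given $N=n$ and $b-a=i+1$, the variable $F_0(X)$ has the density (1). By (6), its unconditional law has an atom $H'(0)$ at zero and density $(1-u)H''(u)$. Hence (3) holds with

$$a_1=\Pr(a=b),\qquad w_{n,i}=\Pr(N=n,\ b-a=i+1).$$

The resulting mixture works for every $F$, and its $N$ is stochastically no larger than that of the given generator under $F_0$. Thus *in the plane, no such comparison generator improves in the worst case on the mixtures of Section 2.*

## 5. Examples

The functions obtained in [10] by accepting odd runs are positive multiples of $u-a_2u^2+\cdots$. When $a_2>0$ they are strictly concave near zero, so by Theorem 1 they have no generator for $d\ge2$. Accepting even runs in von Neumann's algorithm gives instead

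$$H(u)=e\,(e^{-u}-1+u),$$

at an expected cost of $e^2$ deviates on the line. Here $H'''<0$, so there is no generator for $d\ge3$. In the plane there is one, and it needs no rejection. Write $Y_j=(U_j,V_j)$, with ties broken as in Section 3.

**Algorithm E.**

1. Generate $Y_1,Y_2,\dots$ until the first $n\ge2$ with $U_n>U_{n-1}$.
2. Let $v$ be the least $V_j$ among the $j<n$ with $U_j<U_n$.
3. Deliver $X\leftarrow(U_n,\max(V_n,v))$.

Since $H'(0)=0$ and $H''(u)=\sum_j(1-u)^j/j!$, formula (1) gives

$$H=\sum_{n\ge2}\frac{n-1}{n!}\,H_{n,0}.$$

Step 1 stops at $n$ for exactly $n-1$ of the $n!$ orderings of $U_1,\dots,U_n$, one for each rank $2,\dots,n$ of $U_n$. The ordering is independent of the sample sorted by first coordinate. So $N=n$ with probability $(n-1)/n!$, and the output is then that of Algorithm W with $i=0$ and $Z_1=Y_n$. Hence $X$ has df $e(e^{-F}-1+F)$ for every bivariate $F$, and $EN=e$.

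No generator in the plane has a smaller worst-case mean, because (11) gives $EN\ge H''(0)=e$ under $F_0$. As in von Neumann's original algorithm, the order of arrival supplies all the randomness, except what is needed to break ties.

Next let $H(u)=u^\alpha$, with $\alpha>d$ not an integer. In any representation (3), the densities (1) average to the Beta$(\alpha-d+1,d)$ density. Its behavior at zero forces $i\ge\ell-d$ in every term. The mean of $1/u$ is $n/i$ under (1), and it is $\alpha/(\alpha-d)$ under the average. Therefore

$$EN=\sum_{n,i}w_{n,i}\,n\ \ge\ \frac{\alpha\,(\lceil\alpha\rceil-d)}{\alpha-d}.$$

The expansion (7) with $k=d$ uses only $i=\ell-d$, and so attains equality. By the end of Section 4, for $d=2$ this is the least worst-case mean of a comparison generator of the kind described there. For these generators, the maximum of two and a half planar vectors costs exactly five deviates on average. The maximum of one and a half can also be generated, but by Theorem 3(b) no generator does so with a mean that is finite for every $F$.

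In three dimensions, every fixed-size mixture for $F^{5/2}$ has $\Pr(N>n)\ge c\,n^{-1/2}$. Algorithm P selects a corner set of three points and accepts its maximum with probability $5/6$, $5/8$ or $5/16$, according as the set has one, two or three leaders. Its tail is $O(n^{-3/2})$, which is the best order possible even in the plane.

Only the deviates from $F$ have been counted here. Algorithm P also spends time listing corner sets, and its constants have not been optimized. The exact least worst-case mean for a noninteger power in dimension $d\ge3$ remains open.
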